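# On the least work needed to solve smooth optimization problems by consistent approximations

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a function with Lipschitz continuous gradient over a known convex set, when only approximations to the function can be evaluated and tolerance $\delta$ costs $\delta^{-\alpha}$. We count evaluation work only, and determine the exponent of $1/\varepsilon$ in the least work needed for accuracy $\varepsilon$. The minimum is over all adaptive and randomized strategies, in the worst case over problems of all dimensions. The answer depends on whether the tolerance controls values, also gradients, or also curvatures. For convex problems the three exponents are $\frac12+\alpha$, $\max\{\alpha,\frac12+\frac34\alpha\}$ and $\max\{\alpha,\frac12\}$. For stationary points of nonconvex problems they are $2+2\alpha$, $2+\alpha$ and $\max\{2,1+\alpha\}$. In this worst-case sense, a strategy that only refines the discretization gains at most a constant factor over a fixed discretization. For convex problems with controlled gradient errors we also find the least work for an arbitrary nonincreasing cost function, up to constant factors in work and accuracy.

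*Key words:* Consistent approximations, diagonalization, inexact gradients, multilevel methods, complexity, optimal control.

## 1. Introduction

When a cost function is defined through a differential equation, an optimization algorithm must decide at every iteration how accurately to evaluate it. Polak [17] distinguished two ways of doing so. An *implementation* supplies a conceptual algorithm with approximate gradients, which need not be the gradients of any function. *Diagonalization* works through a sequence of consistent approximating problems, and passes to a finer one whenever a test is met. He proved the convergence of several master algorithms of the second kind, and stressed the effect of the test on the work. This leaves the question of which strategy needs the least work.

The answers known to us concern particular algorithms. Refinement schedules for linearly convergent methods are studied in [10, 18, 20], and schedules for gradient and accelerated gradient methods in [19]. For smooth convex problems, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-1/2})$ gradients of tolerance $O(\varepsilon)$ [4]; see also [5]. If tolerance $\delta$ costs $\delta^{-\alpha}$, this gives the work $\varepsilon^{-1/2-\alpha}$. Multilevel Monte Carlo estimators [6] reduce the cost of bias in stochastic gradient methods [11], whose rates for convex problems are $\varepsilon^{-2}$ or slower. Multigrid optimization methods [7, 15] return to coarse models, and the gain from a single model with nearly correct curvature is determined in [12].

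In this paper we minimize the work over all algorithms. We call approximations consistent of order 0, 1 or 2 according as the tolerance bounds the error in values, also in gradients, or also in curvatures. Under the smoothness assumptions of Section 2, the exponent of $1/\varepsilon$ in the least dimension-independent evaluation work is as follows.

| | order 0 | order 1 | order 2 |
|---|---|---|---|
| convex, all strategies | $\frac12+\alpha$ | $\max\{\alpha,\frac12+\frac34\alpha\}$ | $\max\{\alpha,\frac12\}$ |
| convex, refinement only | $\frac12+\alpha$ | $\frac12+\alpha$ | $\frac12+\alpha$ |
| nonconvex, all strategies | $2+2\alpha$ | $2+\alpha$ | $\max\{2,1+\alpha\}$ |
| nonconvex, refinement only | $2+2\alpha$ | $2+\alpha$ | $2+\alpha$ |

Thus in three of the six cases diagonalization loses a power of $\varepsilon$, whatever test and inner algorithm are used. The product bound $\varepsilon^{-1/2-\alpha}$ for inexact gradients is not optimal for any $\alpha>0$, and we improve it even with a deterministic method facing arbitrary gradient errors. For convex problems, implementations turn out to be as efficient as approximations of order 1. The fact that approximate gradients are gradients therefore gives no worst-case advantage by itself; an advantage appears at order 2.

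Our algorithms use the accelerated steps of [8, 13, 14], the estimator of [6, 11], the recursive regularization of [1], and the corrected coarse models of [7, 12, 15]. Our lower bounds start from the chain functions of [9, 16] and [2, 3], with random directions as in [21]. The new points are the distribution of work among the levels, the deterministic recursion for order 1, and the families of approximations that show the exponents to be optimal.

In Section 2 we define the model and state the results. Sections 3 and 4 contain master algorithm models for convex and nonconvex problems, and Section 5 contains the lower bounds. In Section 6 we apply the upper bounds to optimal control.

## 2. Preliminaries

Let $X$ be a closed convex subset of a real Hilbert space, with $0\in X$, and consider the problems

$$\mathrm P:\ \min_{x\in X}f(x),\qquad\qquad \mathrm P_\delta:\ \min_{x\in X}f_\delta(x),\quad 0<\delta\le1. \tag{2.1}$$

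A function is *$L$-smooth* on a set if its gradient is $L$-Lipschitz there. As in [17], we measure stationarity by the optimality function

$$\theta(x)\triangleq\min_{x+d\in X}\{\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2\}. \tag{2.2}$$

The constants equal to one in the following assumption are normalizations.

**Assumption 2.1.** The functions $f$ and $f_\delta$ are 1-smooth on $X$, and one of two cases holds.

(i) *Convex case.* $X$ lies in the unit ball, and $f$, $f_\delta$ are convex. An $\varepsilon$-solution is an $x\in X$ with $f(x)-\min_X f\le\varepsilon$.

(ii) *Nonconvex case.* $f(0)-\inf_Xf\le1$. An $\varepsilon$-solution is an $x\in X$ with $\theta(x)\ge-\varepsilon^2$.

**Definition 2.2.** The approximations are *consistent of order* 0 if $|f_\delta-f|\le\delta$ on $X$ for all $\delta$. They are of *order* 1 if, in addition, $\|\nabla f_\delta-\nabla f\|\le\delta$ on $X$. They are of *order* 2 if, further, $f_\delta-f$ is $\delta$-smooth on $X$. An *implementation* is any fixed map $G$ with $\|G(x,\delta)-\nabla f(x)\|\le\delta$.

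Let $c:(0,1]\to[1,\infty)$ be nonincreasing. An *evaluation* at $(x,\delta)\in X\times(0,1]$ returns $f_\delta(x)$ and $\nabla f_\delta(x)$, or $G(x,\delta)$ for an implementation, and costs $c(\delta)$. All other operations, such as projections on known convex sets, are free. An integration method of order $p$ corresponds to $c(\delta)=\delta^{-1/p}$.

**Definition 2.3.** A *strategy* knows $X$, $c$ and $\varepsilon$. It chooses its evaluations, its stopping time and its output as measurable functions of earlier answers and a random seed. It is *refining* if its tolerances never increase.

In the convex case, $W_s(\varepsilon)$ is the infimum of the numbers $W$ with the following property: for every $X$, in every dimension, some strategy has expected work at most $W$ and returns an $\varepsilon$-solution with probability at least $3/4$ on all instances of order $s$. In the nonconvex case we write $V_s(\varepsilon)$. The superscript "ref" restricts the infimum to refining strategies.

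The master algorithms of [17] never lower the discretization level, so they are refining.

To state our first result, put $c(\delta)=c(1)$ for $\delta>1$, and for $0<\varepsilon\le1$ define

$$T\triangleq\lceil\varepsilon^{-1/2}\rceil,\qquad c_j\triangleq c(2^j\varepsilon),\qquad S_J\triangleq\sum_{0\le j<J}2^j\sqrt{c_j}, \tag{2.3a}$$

$$\Phi(\varepsilon)\triangleq\min_{J\ge0}\{Tc_J+S_J^2\}. \tag{2.3b}$$

The term $J=0$ is the work of a fixed discretization.

**Theorem 2.4.** *In the convex case, for every nonincreasing $c\ge1$ and $0<\varepsilon\le1$,*

$$\tfrac12W_1(64\varepsilon)\le\Phi(\varepsilon)\le30\,W_1(2^{-12}\varepsilon). \tag{2.4}$$

*The same bounds hold for implementations.*

In the next two theorems, $c(\delta)=\delta^{-\alpha}$ with $\alpha>0$, and $\varepsilon\to0$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$ and, where it occurs, on an arbitrary $\eta>0$.

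**Theorem 2.5.** *In the convex case:*

(a) $W_0(\varepsilon)\asymp W_s^{\rm ref}(\varepsilon)\asymp\varepsilon^{-1/2-\alpha}$ *for $s=0,1,2$.*

(b) *We have*

$$W_1(\varepsilon)\asymp\begin{cases}\varepsilon^{-1/2-3\alpha/4},&\alpha<2,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&\alpha=2,\\ \varepsilon^{-\alpha},&\alpha>2.\end{cases} \tag{2.5}$$

*A deterministic strategy, valid for all implementations, comes within a factor $O(\varepsilon^{-\eta})$ of this work. If $\alpha<2$, it comes within a power of $\log(1/\varepsilon)$.*

(c) $W_2(\varepsilon)\asymp\varepsilon^{-\alpha}$ *if $\alpha>\frac12$, and $\varepsilon^{-1/2}\lesssim W_2(\varepsilon)\lesssim\varepsilon^{-1/2-\eta}$ otherwise.*

**Theorem 2.6.** *In the nonconvex case:*

(a) $V_0(\varepsilon)\asymp V_0^{\rm ref}(\varepsilon)\asymp\varepsilon^{-2-2\alpha}$.

(b) $V_1(\varepsilon)\asymp V_1^{\rm ref}(\varepsilon)\asymp V_2^{\rm ref}(\varepsilon)\asymp\varepsilon^{-2-\alpha}$.

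(c) $V_2(\varepsilon)\asymp\varepsilon^{-\max\{2,1+\alpha\}}$ *if $\alpha\ne1$, and $\varepsilon^{-2}\lesssim V_2(\varepsilon)\lesssim\varepsilon^{-2}\log^3(1/\varepsilon)$ if $\alpha=1$.*

Randomization is used only for the upper bounds in (2.4) and (2.5).

For a closed convex set $Y$, we denote the projection by $\Pi_Y$ and the normal cone by $N_Y$. The *residual* of $h$ at $x\in Y$ is $\operatorname{res}_h(x)\triangleq\operatorname{dist}(0,\nabla h(x)+N_Y(x))$. It satisfies

$$\langle\nabla h(x),x-v\rangle\le\operatorname{res}_h(x)\,\|x-v\|\qquad\forall v\in Y. \tag{2.6}$$

In particular, $\theta(x)\ge-\frac12\operatorname{res}_f(x)^2$.

## 3. Master algorithm models for convex problems

Let $h$ be convex and $L$-smooth on a closed convex set $Y$ of diameter at most $D$, and let $\hat x$ minimize $h$ on $Y$. Given weights $a_k>0$, put $A_k\triangleq a_1+\dots+a_k$, with $A_0=0$. Our algorithms construct points $x_k,z_k\in Y$ from $x_0=z_0$. Define

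$$w_k(v)\triangleq\frac{A_{k-1}x_{k-1}+a_kv}{A_k},\qquad F_k(v)\triangleq A_kh(w_k(v))+\tfrac12\|v-z_{k-1}\|^2, \tag{3.1a}$$

$$E_k\triangleq A_k[h(x_k)-h(\hat x)]+\tfrac12\|\hat x-z_k\|^2. \tag{3.1b}$$

Then $h(x_k)-h(\hat x)\le E_k/A_k$ and $E_0\le D^2/2$. The three parts of the next lemma are forms of the steps in [13], [14] and [8], respectively.

**Lemma 3.1.** (a) *Let $La_k^2\le A_k/2$, $g=\nabla h(w_k(z_{k-1}))+e$, $z_k=\Pi_Y(z_{k-1}-a_kg)$ and $x_k=w_k(z_k)$. Then*

$$E_k-E_{k-1}\le a_k\langle e,\hat x-z_k\rangle-\tfrac14\|z_k-z_{k-1}\|^2\le a_k\langle e,\hat x-z_{k-1}\rangle+a_k^2\|e\|^2. \tag{3.2a}$$

(b) *Let $v\in Y$, $\operatorname{res}_{F_k}(v)\le\rho$, $x_k=w_k(v)$, $\|g-\nabla h(x_k)\|\le b$ and $z_k=\Pi_Y(z_{k-1}-a_kg)$. Then*

$$E_k-E_{k-1}\le a_kbD+\rho^2+a_k^2b^2. \tag{3.2b}$$

(c) *Let $z_k\in Y$, $F_k(z_k)-\min_YF_k\le\rho^2/2$ and $x_k=w_k(z_k)$. Then*

$$E_k-E_{k-1}\le\tfrac12\rho^2+\rho D. \tag{3.2c}$$

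**Proof.** In (a) and (b), the projection satisfies

$$a_k\langle g,z_k-\hat x\rangle\le\tfrac12\|\hat x-z_{k-1}\|^2-\tfrac12\|\hat x-z_k\|^2-\tfrac12\|z_k-z_{k-1}\|^2. \tag{3.3}$$

(a) Let $\ell\le h$ be the linearization of $h$ at $w_k(z_{k-1})$. By smoothness,

$$A_kh(x_k)\le A_{k-1}\ell(x_{k-1})+a_k\ell(z_k)+\tfrac14\|z_k-z_{k-1}\|^2.$$

Since $\ell(z_k)\le h(\hat x)+\langle g-e,z_k-\hat x\rangle$, the first inequality follows from (3.3). The second is Young's inequality.

(b) By convexity at $x_k$,

$$A_kh(x_k)\le A_{k-1}h(x_{k-1})+a_kh(\hat x)+a_k\langle g,v-\hat x\rangle+a_kbD.$$

Since $\nabla F_k(v)=a_k\nabla h(x_k)+v-z_{k-1}$, (2.6) gives

$$a_k\langle g,v-z_k\rangle\le(\rho+a_kb)\|v-z_k\|+\langle z_{k-1}-v,v-z_k\rangle\le\tfrac12(\rho+a_kb)^2+\tfrac12\|z_k-z_{k-1}\|^2.$$

Adding (3.3), we obtain (3.2b).

(c) The function $F_k$ is 1-strongly convex, so its minimizer $v^*$ lies within $\rho$ of $z_k$. Hence

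$$F_k(\hat x)\ge F_k(v^*)+\tfrac12\|\hat x-v^*\|^2\ge A_kh(x_k)-\tfrac12\rho^2+\tfrac12\|\hat x-z_k\|^2-\rho D.$$

By convexity, $F_k(\hat x)\le A_{k-1}h(x_{k-1})+a_kh(\hat x)+\frac12\|\hat x-z_{k-1}\|^2$. These two inequalities give (3.2c). □

With $a_k=k/(4L)$ and gradient errors at most $b$, part (a) gives

$$h(x_K)-h(\hat x)\le4LD^2/K^2+bD. \tag{3.4}$$

Applied to $h=f_{\varepsilon/4}$ with $b=0$, this proves the upper bounds in Theorem 2.5(a).

We now turn to implementations, which include approximations of order 1. We use the notation (2.3a), and write $G_j(x)\triangleq G(x,\min\{2^j\varepsilon,1\})$.

**Master Algorithm Model 3.2.**

*Data:* a minimizer $J$ in (2.3b); $p_j=\min\{1,2^jS_J/(T\sqrt{c_j})\}$ for $j<J$; $a_k=k/4$; $x_0=z_0=0$.

For $k=1,\dots,T$:

*Step 1.* Set $y=w_k(z_{k-1})$, and draw independent $\chi_j\in\{0,1\}$ with means $p_j$.

*Step 2.* Evaluating only the terms with $\chi_j=1$, compute

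$$g=G_J(y)+\sum_{j<J}\frac{\chi_j}{p_j}\,[G_j(y)-G_{j+1}(y)].$$

*Step 3.* Set $z_k=\Pi_X(z_{k-1}-a_kg)$ and $x_k=w_k(z_k)$.

**Theorem 3.3.** *In the convex case, Model 3.2 has expected work at most $2\Phi(\varepsilon)$, and $\mathbb E f(x_T)-\min_Xf\le16\varepsilon$.*

**Proof.** The expected work is at most $Tc_J+2T\sum_jp_jc_j\le Tc_J+2S_J^2$. Given the past, $g$ has mean $G_0(y)$ and variance at most

$$\sum_{j<J}(p_j^{-1}-1)(3\cdot2^j\varepsilon)^2\le9\varepsilon^2T.$$

Thus the conditional mean of $e=g-\nabla f(y)$ has norm at most $\varepsilon$, and $\mathbb E\|e\|^2\le10\varepsilon^2T$. We sum (3.2a), using $E_0\le\frac12$ and $\sum a_k^2\le a_TA_T$. The expected error is at most $4/T^2+2\varepsilon+\frac52\varepsilon^2T^2\le16\varepsilon$. □

Markov's inequality now gives the first inequality in (2.4). In (2.3b) it never helps to increase $J$ once $4^J\ge T$. For $c(\delta)=\delta^{-\alpha}$ and small $\varepsilon$, the expression to be minimized over the remaining $J$ is

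$$\varepsilon^{-\alpha}\Big\{T2^{-J\alpha}+\Big(\sum_{j<J}2^{j(1-\alpha/2)}\Big)^2\Big\}.$$

Its minimum has the order shown in (2.5), so (2.5) follows from (2.4).

Model 3.2 corrects many coarse gradients by checking a random sample of them. Our deterministic method instead uses coarse gradients to find a point of small residual, at which one accurate gradient justifies a long step. Until the proof of Theorem 3.7 we admit all tolerances $\delta>0$, at cost $\delta^{-\alpha}$, and the gradient errors may be arbitrary.

**Definition 3.4.** *Property $\mathcal A(\beta,C)$* holds if there is a deterministic method that, for all $h,Y,L,D$ as above and all $s>0$, finds $x\in Y$ with $h(x)-h(\hat x)\le sD$, at work at most $Cs^{-\alpha}(1+LD/s)^\beta$.

By (3.4) with $b=s/2$, property $\mathcal A(\frac12,C)$ holds for some $C=C(\alpha)$. Below, $C_1,C_2,C_3$ depend only on $\alpha$ and $\beta$, and are bounded for $\beta$ in compact subsets of $(0,\frac12]$.

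**Lemma 3.5.** *Suppose that $\mathcal A(\beta,C)$ holds, with $0<\beta\le\frac12$ and $C\ge1$. Let $F$ be 1-strongly convex and $M$-smooth on $Y$, with $M\ge1$. Then a point with $\operatorname{res}_F\le\rho$ can be found deterministically at work at most $C_2C\rho^{-\alpha}M^\beta$.*

**Proof.** First let $H$ be $\mu$-strongly convex and $3M$-smooth on $Y$, with $\mu\le2M$. Suppose that $x\in Y$ is within $r$ of its minimizer. Apply $\mathcal A(\beta,C)$ on $Y\cap B(x,r)$, with $D=2r$ and $s=\mu r/16$. The error in value is at most $\mu r^2/8$, so the new point is within $r/2$ of the minimizer. The costs of successive halvings form a geometric series. Hence distance $r$ is reached, from any starting point, at work at most

$$C_1C(\mu r)^{-\alpha}(M/\mu)^\beta. \tag{3.5}$$

Next we regularize recursively, as in [1]. Let $m$ be the least integer with $2^m\ge M$, and put

$$q=2^{-\beta/(2\alpha)},\qquad\rho_i=\tfrac1{17}(1-q)q^i\rho,\qquad r_i=2^{-i}\rho_i.$$

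Set $H_0=F$. For $i=0,\dots,m$, find $y_i$ within $r_i$ of the minimizer $y_i^*$ of $H_i$, and set $H_{i+1}=H_i+2^{i-1}\|\cdot-y_i\|^2$. The function $H_i$ is $2^i$-strongly convex and $(M+2^i)$-smooth, so (3.5) applies.

Since $H_{i+1}(y_{i+1}^*)\le H_{i+1}(y_i^*)$ and $H_i(y_i^*)\le H_i(y_{i+1}^*)$, we have $\|y_{i+1}^*-y_i\|\le r_i$. Therefore $\|y_{i+1}-y_i\|\le2r_i$ and $\|y_m-y_i\|\le4r_i$.

Finally, let $\Lambda=2^{m+1}$, let $g$ approximate $\nabla H_m(y_m)$ within $\rho_m$, and put $y=\Pi_Y(y_m-g/\Lambda)$. The exact projected gradient map is 2-Lipschitz and fixes $y_m^*$, so $\|y-y_m\|\le4r_m$. Since $\Lambda(y_m-y)-g\in N_Y(y)$,

$$\operatorname{res}_{H_m}(y)\le2\Lambda\|y-y_m\|+\rho_m\le17\rho_m.$$

It follows that

$$\operatorname{res}_F(y)\le17\rho_m+\sum_{i<m}2^i\|y-y_i\|\le17\sum_{i\le m}\rho_i\le\rho.$$

The work is at most $C_1C\rho_0^{-\alpha}M^\beta\sum_i2^{-i\beta/2}+\rho_m^{-\alpha}$, and $\rho_m^{-\alpha}\le\rho_0^{-\alpha}(2M)^\beta$. □

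**Master Algorithm Model 3.6.**

*Data:* a method with property $\mathcal A(\beta,C)$; $s>0$; $x_0=z_0\in Y$.

*Step 0.* Set $\kappa=1+LD/s$, $\beta'=2\beta/(\alpha+4\beta)$, $K=\lceil\kappa^{\beta'}\rceil$ and $a_k=8Dk/(sK(K+1))$.

For $k=1,\dots,K$:

*Step 1.* By Lemma 3.5, find $v\in Y$ with $\operatorname{res}_{F_k}(v)\le D/\sqrt K$. Set $x_k=w_k(v)$.

*Step 2.* Compute $g$ within $s/4$ of $\nabla h(x_k)$, and set $z_k=\Pi_Y(z_{k-1}-a_kg)$.

**Theorem 3.7.** *If $\mathcal A(\beta,C)$ holds, with $0<\beta\le\frac12$ and $C\ge1$, then Model 3.6 has property $\mathcal A(\beta',C_3C)$. Consequently, the deterministic bounds in Theorem 2.5(b) hold.*

**Proof.** We have $A_K=4D/s$ and $\sum a_k^2\le A_K^2$. Summing (3.2b) gives

$$h(x_K)-h(\hat x)\le\frac{3D^2}{2A_K}+\frac{sD}4+\frac{s^2A_K}{16}\le sD.$$

Since $K\le2\sqrt\kappa$, the smoothness constant of $F_k$ is at most $1+La_k^2/A_k\le20\kappa/K^2$. Tolerance $\delta$ for $\nabla F_k$ means tolerance $\delta/a_k$ for $\nabla h$, and $a_k\le8D/(sK)$. Thus one execution of Step 1 costs at most

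$$C_2C\Big(\frac{8D}{sK}\Big)^{\alpha}\Big(\frac{\sqrt K}{D}\Big)^{\alpha}\Big(\frac{20\kappa}{K^2}\Big)^\beta\le8^\alpha20^\beta C_2Cs^{-\alpha},$$

because $K^{\alpha/2+2\beta}\ge\kappa^\beta$. Step 2 costs $4^\alpha s^{-\alpha}$, and $K\le2\kappa^{\beta'}$. This proves the first statement.

Now $1/\beta'=2+(\alpha/2)/\beta$. Starting from $\beta_0=\frac12$, after $m$ nestings we obtain

$$\beta_m=\frac1{2\,[1+\alpha/2+\dots+(\alpha/2)^m]}\ \downarrow\ \beta_*\triangleq\max\{0,\tfrac12-\tfrac\alpha4\}. \tag{3.6}$$

For $h=f$, $D=2$ and $s=\varepsilon/2$, the work is $O(\varepsilon^{-\alpha-\beta_m})$ for each fixed $m$. If $\alpha<2$, then $\beta_*>0$, the factors $C_3$ are uniformly bounded, and $\beta_m-\beta_*=O((\alpha/2)^m)$. Taking $m$ proportional to $\log\log(1/\varepsilon)$ gives the work $\varepsilon^{-\alpha-\beta_*}$ times a power of $\log(1/\varepsilon)$.

It remains to serve requests for $\nabla f$ with $\delta>1$. For $1<\delta\le2$ we use tolerance 1, which multiplies the cost by at most $2^\alpha$. For $\delta>2$ we return the stored vector $G(0,1)$, which is within 2 of $\nabla f$ everywhere on $X$. □

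For approximations of order 2, a coarse problem with a linear correction is an accurate local model of a finer one. Fix $q>1$. Put $\delta_j=q^{-j}$ for $j\ge-1$, $\phi_j=f_{\delta_j}$ for $j\ge0$, and $\phi_{-1}=0$. Then $\phi_j-\phi_{j-1}$ is $M_j$-smooth, with $M_j\triangleq2\delta_{j-1}$.

**Master Algorithm Model 3.8** (level $j$).

*Data:* $h=\phi_j+p$, where $p$ is a known convex quadratic; a closed convex set $Y\subset X$; $D\ge\operatorname{diam}Y$.

*Step 0.* If $j=-1$, return a minimizer of $p$ on $Y$. Otherwise set $K=\lceil16\sqrt q\,\rceil$, $m=\lceil2\log_2K\rceil$ and $a_k=k/(16M_j)$, and choose $x_0=z_0\in Y$.

Perform Steps 1–3 for $k=1,\dots,K$, and return $x_K$.

*Step 1.* Set $y=w_k(z_{k-1})$, $r=a_kD/A_k$, $\Lambda=A_k/a_k^2$ and $H=h+\frac\Lambda2\|\cdot-w_k(z_{k-1})\|^2$.

*Step 2.* Repeat the following $m$ times. Form $Q$ from $H$ by replacing $\phi_j-\phi_{j-1}$ with its linearization at $y$ plus $\frac12M_j\|\cdot-y\|^2$. Call level $j-1$ with the data $Q$, $w_k(Y)\cap B(y,r)$ and $2r$. Replace $y$ by the result, and $r$ by $r/\sqrt2$.

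*Step 3.* Set $x_k=y$ and $z_k=w_k^{-1}(y)$.

**Theorem 3.9.** *In the convex case, with approximations of order 2, level $j$ returns a point $x$ with $h(x)-\min_Yh\le\delta_jD^2/2$. Consequently, the upper bounds in Theorem 2.5(c) hold.*

**Proof.** We use induction on $j$; the case $j=-1$ is trivial. Let $y^*$ minimize $H$ on $w_k(Y)$. After Step 1, $\|y-y^*\|\le r$. Suppose that this inequality holds before a call in Step 2, and let $y^+$ be the result.

The function $Q$ is $\phi_{j-1}$ plus a convex quadratic, and $H\le Q\le H+M_j\|\cdot-y\|^2$. Since $\Lambda\ge8M_j$, the induction hypothesis gives

$$H(y^+)\le Q(y^*)+M_jr^2\le H(y^*)+\Lambda r^2/4.$$

By strong convexity, $\|y^+-y^*\|\le r/\sqrt2$, so the inequality is preserved.

Now $F_k=A_kH\circ w_k$, and initially $A_k\Lambda r^2=D^2$. After $m$ calls, therefore,

$$F_k(z_k)-\min_YF_k\le2^{-m-1}D^2\le D^2/(2K^2).$$

By (3.2c) with $\rho=D/K$, the final error is at most $2D^2/A_K\le64M_jD^2/K^2\le\delta_jD^2/2$.

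The work $\omega_j$ of level $j$ satisfies $\omega_{-1}=0$ and $\omega_j\le Km(2q^{j\alpha}+\omega_{j-1})$. If $\alpha>\frac12$, choose $q$ so large that $Km\le q^\alpha/2$. Then $\omega_j\le2q^{(j+1)\alpha}$. For the least $J$ with $4\delta_J\le\varepsilon$, level $J$ with $p=0$, $Y=X$ and $D=2$ returns an $\varepsilon$-solution at work $O(\varepsilon^{-\alpha})$. If $\alpha\le\frac12$, use this result with the larger cost $\delta^{-1/2-\eta}$. □

## 4. Master algorithm models for nonconvex problems

For orders 0 and 1, a fixed discretization suffices.

**Theorem 4.1.** *In the nonconvex case, an $\varepsilon$-solution is found with $O(\varepsilon^{-2})$ evaluations at a single tolerance, namely $\delta=\varepsilon^2/16$ for order 0 and $\delta=\varepsilon/2$ for order 1.*

**Proof.** Define $\theta_\delta$ by (2.2) with $f_\delta$ in place of $f$. A projected gradient step from $x$, with unit step size, lowers $f_\delta$ by at least $-\theta_\delta(x)$. The total decrease is at most 3. Hence $O(\varepsilon^{-2})$ steps produce an $x$ with $\theta_\delta(x)\ge-\varepsilon^2/8$.

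For $x+d\in X$ we have

$$\langle\nabla f(x)-\nabla f_\delta(x),d\rangle\ge-\varepsilon^2/8-\|d\|^2.$$

For order 0 this holds because $f-f_\delta$ is 2-smooth and bounded by $\delta$. For order 1 it is Young's inequality. Thus $\langle\nabla f(x),d\rangle+2\|d\|^2\ge-\varepsilon^2/4$. Replacing $d$ by $d/4$ gives $\theta(x)\ge-\varepsilon^2$. □

This proves the upper bounds in Theorem 2.6(a), (b). For order 2, define $\delta_j$ and $\phi_j$ as before, with $q=2$, and now put $M_j\triangleq3\delta_j$. Again $\phi_j-\phi_{j-1}$ is $M_j$-smooth. Let $J$ be the least integer with $\delta_J\le\varepsilon/2$. Choose numbers $d_0,\dots,d_J$ proportional to $\delta_j^{(1-\alpha)/3}$, with sum $\varepsilon/2$.

**Master Algorithm Model 4.2** (level $j$).

*Data:* $h=\phi_j+p$, where $p$ is a known convex quadratic; $x\in X$.

*Step 0.* If $j=-1$, return the minimizer of $p$ on $X$.

*Step 1.* Form $Q$ from $h$ by replacing $\phi_j-\phi_{j-1}$ with its linearization at $x$ plus $M_j\|\cdot-x\|^2$. Call level $j-1$ with the data $Q$ and $x$, and let $x'$ be the result.

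*Step 2.* If $3M_j\|x'-x\|\le d_j$, return $x'$. Otherwise replace $x$ by $x'$ and go to Step 1.

**Theorem 4.3.** *In the nonconvex case, with approximations of order 2, level $J$ with $p=0$ and $x=0$ returns an $\varepsilon$-solution. Its work is within the upper bound of Theorem 2.6(c).*

**Proof.** Below the top level $p$ is strongly convex, so Step 0 is well defined. In Step 1, $Q(x)=h(x)$, and for $v\in X$,

$$Q(v)\ge h(v)+\tfrac12M_j\|v-x\|^2,\qquad\|\nabla Q(v)-\nabla h(v)\|\le3M_j\|v-x\|. \tag{4.1}$$

By the second inequality and induction, level $j$ can only return a point with $\operatorname{res}_h\le d_0+\dots+d_j$. The final point therefore has $\operatorname{res}_f\le\varepsilon$.

Call an iteration *long* if the test in Step 2 fails. By (4.1),

$$h(x)-h(x')\ge Q(x)-Q(x')+\tfrac12M_j\|x'-x\|^2,$$

and the last term exceeds $d_j^2/(18M_j)$ in a long iteration. Every function $h$ that occurs majorizes $\phi_J$, and so is bounded below. It follows by induction that every call terminates. It also follows that a call lowers its function by at least the sum of $d_i^2/(18M_i)$ over all long iterations made within it, where $i$ is the level of the iteration.

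The decrease of $\phi_J$ is at most 3. Hence the whole run contains at most $162\,\delta_j/d_j^2$ long iterations of level $j$. Each call has just one iteration that is not long. The total number $I_j$ of iterations of level $j$ therefore satisfies $I_j\le I_{j+1}+162\,\delta_j/d_j^2$, with $I_{J+1}=1$. The work is at most

$$2\sum_{j=0}^J\delta_j^{-\alpha}I_j\lesssim\delta_J^{-\alpha}+\sum_{j=0}^J\frac{\delta_j^{1-\alpha}}{d_j^2}\lesssim\varepsilon^{-\alpha}+\varepsilon^{-2}\Big(\sum_{j=0}^J2^{j(\alpha-1)/3}\Big)^3.$$

This is the required bound. □

## 5. Lower bounds

Our examples are defined on $(\mathbb R^d)^I$, where $I$ is a finite index set and $X$ is bounded independently of $d$. In this section $x_i$ denotes the $i$th block of $x$. Let the $e_i$ be independent, uniformly distributed unit vectors in $\mathbb R^d$, and put $\xi_i\triangleq\langle e_i,x_i\rangle$. For a fixed $\tau>0$ and $S\subset I$, let

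$$\Omega_S\triangleq\{x\mid|\xi_i|<\tau\ \ \forall i\notin S\}.$$

A *disclosure rule* assigns a set $S'\supset S$ to each tolerance $\delta$ and each set $S$ that it can generate from $\emptyset$. We require that $f_\delta$ agree on $\Omega_S$ with a differentiable function determined by $S$, $\delta$ and $(e_i)_{i\in S'}$. Along a run of a strategy we start with $S=\emptyset$ and apply the rule at every evaluation.

**Lemma 5.1.** *Consider a family of instances with a disclosure rule. Suppose that, for every $d$, a strategy has expected work at most $W$ and success probability at least $3/4$ on each instance. Then, for large $d$, there is a successful run with work at most $4W$ whose output lies in $\Omega_S$, where $S$ is the final disclosed set.*

**Proof.** With probability at least $\frac12$, the run succeeds with work at most $4W$, and hence with at most $4W$ evaluations.

Consider a second run with the same seed, in which the answers come from the functions in the disclosure rule. Given its history, the undisclosed $e_i$ are still uniformly distributed. By Chebyshev's inequality, its next point, whether an evaluation point or the output, lies outside the current $\Omega_S$ with probability at most $|I|\sup_X\|x\|^2/(d\tau^2)$. For large $d$, the probability that this occurs among the first $\lfloor4W\rfloor+1$ points is less than $\frac12$. Since the sets $\Omega_S$ are open, the two runs coincide until it occurs. □

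For the convex case we use the Moreau envelope

$$\operatorname{env}\psi(x)\triangleq\min_y\{\psi(y)+\tfrac12\|y-x\|^2\}.$$

If $\psi$ is convex and $\gamma$-Lipschitz, then $\operatorname{env}\psi$ is convex, 1-smooth and $\gamma$-Lipschitz. It has the same minimum and minimizers as $\psi$, and $\psi-\gamma^2/2\le\operatorname{env}\psi\le\psi$. The minimizing $y$ lies within $\gamma$ of $x$. The envelope preserves inequalities and commutes with the addition of constants.

Given an integer $m\ge1$ and $0<\rho\le1$, put $\sigma\triangleq\rho/(8m^{3/2})$. For $0<\gamma\le\sigma$, define the *chain*

$$\psi(x)\triangleq\max\Big\{-2\Gamma,\ \gamma\max_{1\le i\le m}[\xi_i-4\sigma(i-1)]\Big\},\qquad\Gamma\triangleq4\gamma\sigma m=\frac{\gamma\rho}{2\sqrt m}. \tag{5.1}$$

**Lemma 5.2.** (a) *The function $\operatorname{env}\psi$ attains its minimum $-2\Gamma$ at the point $x_i=-8\sigma me_i$, which has norm $\rho$. On the unit ball, $|\operatorname{env}\psi|\le\gamma$.*

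(b) *If $|\xi_m|<\sigma$, then $\operatorname{env}\psi(x)\ge-\Gamma$.*

(c) *If $|\xi_i|<\sigma$ for all $i>k$, then the terms with $i>k+1$ can be deleted from (5.1) without changing $\operatorname{env}\psi(x)$. This remains true if a further $\sigma$-Lipschitz convex term is included in the maximum.*

**Proof.** Part (a) follows by substitution and from $2\Gamma\le\gamma$. For (b),

$$\operatorname{env}\psi(x)\ge-\gamma\sigma-4\gamma\sigma(m-1)-\gamma^2/2\ge-\Gamma.$$

For (c), note that $|\xi_i|<2\sigma$ for $i>k$ throughout the closed ball of radius $\sigma$ about $x$. On this ball, term $k+1$ exceeds all later terms. □

For order 1 we place independent chains at many levels. A chain of small slope is left out of the coarse approximations.

**Theorem 5.3.** *In the convex case, $\Phi(\varepsilon)\le30\,W_1(2^{-12}\varepsilon)$ for $0<\varepsilon\le1$.*

**Proof.** Let $W>W_1(2^{-12}\varepsilon)$. Take finitely many levels $j\ge0$ and weights $\pi_j>0$, with sum 1, such that $n_j\triangleq4^j/\pi_j\le4T$. On disjoint sets of blocks define chains $\psi_j$ with

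$$m_j=\lceil n_j\rceil,\qquad\rho_j=\sqrt{\pi_j},\qquad\gamma_j=2^{j-9}\varepsilon.$$

These parameters are admissible, because $\gamma_j/\sigma_j\le2^{-6}\varepsilon m_j^2\le1$. Since $m_j\le2n_j$, we have $\Gamma_j\ge2^{-9}\varepsilon\pi_j/3$. Let $X$ be the unit ball, let $\tau=\min_j\sigma_j$, and put

$$f=\sum_j\operatorname{env}\psi_j,\qquad f_\delta=\sum_{j:\ 2^j\varepsilon\ge\delta}\operatorname{env}\psi_j. \tag{5.2}$$

These functions are convex and 1-smooth. The slopes $\gamma_j$ omitted from $f_\delta$ have sum at most $\delta$, so the approximations are of order 1.

By Lemma 5.2(c), the following is a disclosure rule: tolerance $\delta$ discloses the next index of every chain with $2^j\varepsilon\ge\delta$. Consider the run given by Lemma 5.1, and call a chain *finished* if its last index is disclosed. Since $\sum\rho_j^2=1$, all chains can be minimized simultaneously in $X$. Each unfinished chain therefore contributes at least $\Gamma_j$ to the error. It follows that the finished chains have total weight at least $\frac12$. Moreover, finishing chain $j$ takes at least $n_j$ evaluations with $\delta\le2^j\varepsilon$.

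Let $J$ be the least integer such that $2^JS_{J+1}\ge T\sqrt{c_J}$. Since $S_{j+1}\ge2^j\sqrt{c_j}$, it exists and satisfies $4^J\le4T$. We make two choices of weights.

First take the single level $J$, with weight 1. This gives $4^Jc_J\le4W$.

Next, if $J\ge1$, take $\pi_j=2^j\sqrt{c_j}/S_J$ for $j<J$. Then $n_j=2^jS_J/\sqrt{c_j}$, so that $n_{j+1}\ge2n_j$, and $n_{J-1}<T$ by the minimality of $J$. Let $j_1<\dots<j_l$ be the finished levels. Let $N_i$ count the evaluations with $\delta\le2^{j_i}\varepsilon$, and put $N_0=0$. The work is at least $\sum_ic_{j_i}(N_i-N_{i-1})$. This expression is nondecreasing in every $N_i$, and $N_i\ge n_{j_i}$. Hence

$$4W\ge\tfrac12\sum_ic_{j_i}n_{j_i}=\tfrac12S_J^2\sum_i\pi_{j_i}\ge\tfrac14S_J^2.$$

Finally, the choice of $J$ gives

$$Tc_J\le2^J\sqrt{c_J}\,S_J+4^Jc_J\le\tfrac12S_J^2+\tfrac32\,4^Jc_J.$$

Therefore $\Phi(\varepsilon)\le\frac32(S_J^2+4^Jc_J)\le30W$. □

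The gradients of the functions $f_\delta$ in (5.2) also form an implementation. This completes the proofs of Theorems 2.4 and 2.5(b). The next result completes that of Theorem 2.5.

**Theorem 5.4.** *In the convex case, let $\varepsilon$ be sufficiently small, and let $m=\lfloor(128\varepsilon)^{-1/2}\rfloor$. Then*

$$4W_0(\varepsilon)\ge mc(8\varepsilon),\qquad4W_2^{\rm ref}(\varepsilon)\ge mc(12\varepsilon),\qquad4W_2(\varepsilon)\ge\max\{m,c(12\varepsilon)\}. \tag{5.3}$$

**Proof.** Let $\psi$ be the chain of length $m$ with $\rho=\frac12$ and $\gamma=8\varepsilon\sqrt m$. Then $\gamma\le\sigma$ and $\Gamma=2\varepsilon$. Let $X$ be the unit ball, and let $\tau=\sigma$.

For the first bound, put $\nu(x)=\gamma\max_i\|x_i\|$ and

$$f=\operatorname{env}\max\{\psi,\nu-4\Gamma\}.$$

Since $\psi\le\nu$, we have $|f-\operatorname{env}\nu|\le8\varepsilon$. Set $f_\delta=\operatorname{env}\nu$ for $\delta\ge8\varepsilon$, and $f_\delta=f$ otherwise. These approximations are of order 0. An evaluation with $\delta\ge8\varepsilon$ discloses nothing, and any other discloses the next index. The point in Lemma 5.2(a) still gives the value $-2\Gamma$, while $f\ge-\Gamma$ when $|\xi_m|<\sigma$. The run in Lemma 5.1 must therefore contain $m$ evaluations with $\delta<8\varepsilon$.

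For the other two bounds, add a block with index 0, and put

$$f=\operatorname{env}\max\{\psi-\Gamma,\ 6\Gamma\xi_0\}.$$

Set $f_\delta=f-6\Gamma\xi_0$ for $\delta\ge12\varepsilon$, and $f_\delta=f$ otherwise. The errors are linear functions, and the approximations are of order 2.

For small $\varepsilon$ we have $6\Gamma\le\sigma\le1/24$. Wherever all $|\xi_i|<2\sigma$,

$$\psi-\Gamma\le-\Gamma/2\le6\Gamma\xi_0.$$

Hence $f_\delta$ equals the constant $-18\Gamma^2$ on $\Omega_\emptyset$ when $\delta\ge12\varepsilon$. Nothing is disclosed before the first evaluation with $\delta<12\varepsilon$. From then on, each evaluation discloses the index 0 and the next index of the chain.

The value $-3\Gamma$ is attained in $X$, at the point of Lemma 5.2(a) extended by $x_0=-e_0/2$. On the other hand, $f\ge-2\Gamma$ when $|\xi_m|<\sigma$. So the run in Lemma 5.1 contains an evaluation with $\delta<12\varepsilon$, followed by at least $m-1$ others. For a refining strategy, all of these cost at least $c(12\varepsilon)$. □

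In the last example, the difficult part of the problem comes into view only after a fine evaluation. A refining strategy must then solve all of it at the fine level. We now treat the nonconvex case, using a cutoff adapted from [2].

**Theorem 5.5.** *The lower bounds in Theorem 2.6 hold, already when $X$ is a product of balls.*

**Proof.** Fix a nondecreasing $C^\infty$ function $p$, with $p=0$ on $(-\infty,\frac12]$ and $p=1$ on $[1,\infty)$. For $t\in\mathbb R^m$, with the convention $t_0=1$, define

$$l_i(t)=p(t_{i-1})(t_i+2),\qquad s_i(t)=\sum_{k\ge i}p(2t_k)^2,$$

$$F=-\sum_{i=1}^ml_i,\qquad R=\sum_{i=1}^m[1-p(s_i)]\,l_i.$$

On $[-2,2]^m$ we have $-4m\le F\le0$, and the Hessian of $F$ is tridiagonal with bounded entries. The gradient of $s_i$ has norm $O(\sqrt{s_i})$, and its Hessian is diagonal and bounded. Hence each term of $R$ is bounded in $C^2$, independently of $m$.

Term $i$ of $R$ vanishes, with its derivatives, unless $t_{i-1}>\frac12$ and $t_k<\frac12$ for all $k\ge i$. This can hold for at most one $i$. Consequently, one absolute constant $B\ge1$ bounds $\|\nabla^2F\|$, $\|\nabla^2(F+R)\|$, $|R|$, $\|\nabla R\|$ and $\|\nabla^2R\|$ on the cube.

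If $|t_i|<\frac14$ for all $i>k$, then $F$ depends only on $t_1,\dots,t_{k+1}$, and $F+R$ depends only on $t_1,\dots,t_k$.

Put $\lambda=8\varepsilon$, and let $B\lambda\le r\le1$, $m=\lfloor1/(4\lambda r)\rfloor$ and $\tau=r/4$. Let $X=\{x\mid\|x_i\|\le2r\ \forall i\}$, and define

$$f(x)=\lambda rF(\xi/r),\qquad\tilde f(x)=\lambda r(F+R)(\xi/r).$$

Both functions are 1-smooth on $X$, and $f(0)-\inf_Xf\le1$. Their values, gradients and Hessians differ by at most $B\lambda r$, $B\lambda$ and $B\lambda/r$, respectively.

Suppose that $\xi_m<r$, and let $i$ be the first index with $\xi_i<r$. Then $\partial_iF\le-1$. Moving block $i$ by $(\varepsilon/(2r))(2re_i-x_i)$ is feasible, and shows that $\theta(x)\le-4\varepsilon^2+2\varepsilon^2$. The run in Lemma 5.1 must therefore disclose all $m$ indices.

Set $f_\delta=\tilde f$ for $\delta\ge\delta^*$, and $f_\delta=f$ otherwise. Only evaluations with $\delta<\delta^*$ disclose an index, so the work is at least $mc(\delta^*)$. The following choices give approximations of the stated orders.

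| order | $r$ | $\delta^*$ | order of $mc(\delta^*)$ |
|---|---|---|---|
| 0 | $B\lambda$ | $(B\lambda)^2$ | $\varepsilon^{-2-2\alpha}$ |
| 1 | $B\lambda$ | $B\lambda$ | $\varepsilon^{-2-\alpha}$ |
| 2 | $1$ | $B\lambda$ | $\varepsilon^{-1-\alpha}$ |

Finally, take $r=B\lambda$, and set $f_\delta=f+\lambda\xi_1$ for $\delta\ge\lambda$ and $f_\delta=f$ otherwise. For small $\varepsilon$ these approximations are of order 2, and the coarse ones are constant on $\Omega_\emptyset$. As in Theorem 5.4, the run needs an evaluation with $\delta<\lambda$, followed by $m-1$ others. Hence $V_2(\varepsilon)\gtrsim\varepsilon^{-2}$ and $V_2^{\rm ref}(\varepsilon)\gtrsim\varepsilon^{-2-\alpha}$. □

## 6. Consistent approximations for optimal control

Our algorithms evaluate coarse approximations at points produced by fine ones. In optimal control this is possible when the control enters the dynamics affinely. Consider

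$$\dot y=\sum_{i=0}^mu_i(t)b_i(y),\quad t\in[0,1],\qquad y(0)=y_0,\qquad u_0\equiv1, \tag{6.1}$$

with the cost $f(u)\triangleq g(y(1))$. Let $X\triangleq\{u\in L_2^m[0,1]\mid u(t)\in U\text{ a.e.}\}$, where $U$ is nonempty, compact and convex. Define $f_N(u)\triangleq g(y_N)$ by

$$y_{k+1}=y_k+\sum_{i=0}^m\Big(\int_{k/N}^{(k+1)/N}u_i\,dt\Big)b_i(y_k),\qquad k=0,\dots,N-1. \tag{6.2}$$

On step controls this is the Euler approximation of [17]. The value and gradient of $f_N$ require $N$ steps of (6.2) and of its adjoint.

**Theorem 6.1.** *Suppose that $g$ and the $b_i$ are $C^3$, with bounded derivatives of orders 1 to 3. Then a control with $\theta(u)\ge-\varepsilon^2$ can be found with a total of $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ integration steps. If $f$ is convex on $X$, an $\varepsilon$-optimal control can be found with $O(1/\varepsilon)$ integration steps.*

**Proof.** Let $u$ range over a ball of $L_2^m[0,1]$ that contains $X$ in its interior, and let $\|v\|_2\le1$. Consider the trajectory for $u+sv$ and its first two derivatives with respect to $s$ at $s=0$. Together they solve a system of the form (6.1), with controls $(u,v)$ and $C^1$ vector fields. Differentiating (6.2) gives the scheme (6.2) for this extended system. Gronwall's inequality, applied to the three components in turn, bounds the continuous and discrete solutions uniformly.

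Let $\omega_k$ be the integral of $1+|u|+|v|$ over the $k$th interval. The local error there is $O(\omega_k^2)$, and earlier errors are multiplied by $1+O(\omega_k)$. We have $\sum\omega_k=O(1)$ and, by the Cauchy–Schwarz inequality, $\sum\omega_k^2=O(1/N)$.

Thus $f_N-f$ and its first two derivatives along $v$ are $O(1/N)$, uniformly in $u$ and $v$. Those of $f$ and $f_N$ are $O(1)$. After translation and scaling, the functions $f_{\lceil1/\delta\rceil}$ are consistent of order 2, with $\alpha=1$, and Theorem 4.3 applies. If $f$ is convex, adding a suitable multiple of $\|u\|_2^2/N$ makes $f_N$ convex and preserves these estimates. Theorem 3.9 then applies. □

For a fixed discretization, Theorem 4.1 and (3.4) give $O(\varepsilon^{-3})$ and $O(\varepsilon^{-3/2})$ steps, respectively. In the convex case, Theorem 6.1 uses as many steps as a bounded number of Euler simulations at the final accuracy. Projections and arithmetic on the controls are not counted, so the result is relevant when evaluation of the dynamics dominates the work.

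## 7. Conclusion

We have determined the exponent of the least evaluation work for smooth convex and nonconvex problems, under three orders of consistency. When only values are approximated, a fixed discretization is optimal in the worst case. With control of gradients in the convex case, or of curvatures in either case, the work falls by a power of the accuracy. This gain is available only to strategies that return to coarser discretizations.

The lower bounds concern whole classes of problems in high dimension, and a particular discretization may allow faster methods. Two gaps remain for order 2: an arbitrarily small power of $\varepsilon$ in the convex case with $\alpha\le\frac12$, and a factor $\log^3(1/\varepsilon)$ in the nonconvex case with $\alpha=1$. We have not treated nonsmooth cost functions, or constraints that must themselves be approximated.
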